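# Finding Local Minimax Points in $\Theta(\sqrt{\kappa}\,\epsilon^{-3/2})$ Cubic Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization methods for nonconvex-strongly-concave minimax optimization use two resources. A cubic iteration evaluates the full gradient and Hessian once, and an ascent step evaluates only the gradient in the maximization variable. For condition number $\kappa$ and gradient accuracy $\epsilon$, Chen et al. (2021) reach an approximate local minimax point with $\mathcal O(\kappa^{3/2}\epsilon^{-3/2})$ cubic iterations and $\widetilde{\mathcal O}(\kappa^{5/2}\epsilon^{-3/2})$ ascent steps. The best known number of cubic iterations is now of order $\kappa^{3/4}\epsilon^{-3/2}$. We reduce it to $\mathcal O(\kappa^{1/2}\epsilon^{-3/2})$, using $\widetilde{\mathcal O}(\kappa^{7/8}\epsilon^{-3/2})$ ascent queries and no further assumption on the objective. The method replaces the Taylor model by one that is exact in the maximization variable. We also prove that, for small $\epsilon$ and high dimension, every randomized algorithm needs $\Omega(\kappa^{1/2}\epsilon^{-3/2})$ full evaluations, whatever its budget of ascent queries.

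## 1 Introduction

Adversarial training, robust learning and many other tasks lead to the problem

$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y),\tag{P}$$

where $f$ is nonconvex in $x$ and strongly concave in $y$. A stationary point of $\Phi(x):=\max_y f(x,y)$ can be a saddle. If it also satisfies $\nabla^2\Phi(x)\succ0$, it gives a local minimax point in the sense of Jin et al. (2020). The usual algorithmic target is therefore an approximate second-order stationary point of $\Phi$.

Let $L_2$ be the Lipschitz constant of the Hessian, $\Delta$ the initial gap and $\epsilon$ the target gradient norm, and write

$$S:=\sqrt{L_2}\,\Delta\,\epsilon^{-3/2}.$$

The main theorem of Chen et al. (2021, Theorem 1) reaches this target with $\mathcal O(\kappa^{3/2}S)$ cubic iterations and $\widetilde{\mathcal O}(\kappa^{5/2}S)$ ascent steps. Luo et al. (2022) obtained the same first count and $\widetilde{\mathcal O}(\kappa^2S)$ for the second. Recently, Zhou et al. (2026) applied cubic regularization to the Moreau envelope of $\Phi$ and obtained $\widetilde{\mathcal O}(\kappa^{3/4}S)$ second-order queries. Zhang et al. (2026) obtained the same rate for first-order stationarity. Both papers prove a lower bound of $\Omega(\kappa^{3/4}S)$.

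These lower bounds concern the total number of queries. They charge an evaluation of the $y$-gradient as much as an evaluation of the whole Hessian, so they leave the following question open.

- **Q:** *When ascent steps are counted separately, as in the theorem of Chen et al., how many cubic iterations does it take to find a local minimax point?*

We show that the answer at high accuracy is $\Theta(\sqrt\kappa\,S)$.

### 1.1 Our Contributions

We call an evaluation of $(\nabla f,\nabla^2f)$ a *full query*, and an evaluation of the $y$-gradient $\nabla_2f$ an *ascent query*. Each cubic iteration makes one full query.

**Iteration complexity.** Our algorithm, Sliding-Cubic, makes $\mathcal O(\sqrt\kappa S+\ln\ln(16\kappa))$ full queries (Theorem 1). This holds over the whole accuracy range of Chen et al., with the sharper curvature guarantee of Zhou et al. For small $\epsilon$, the curvature guarantee improves by a further factor $\kappa^{1/4}$ with no increase in this bound.

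**Cubic solver.** We solve the new subproblems with $\widetilde{\mathcal O}(\kappa^{7/8}S+\sqrt\kappa)$ ascent queries in total. If ascent queries also return $\nabla_{22}f$, the exponent $7/8$ drops to $3/4$ (Corollary 1).

**Lower bound.** For small $\epsilon$, $\Omega(\sqrt\kappa S)$ full queries are necessary (Theorem 2). This holds for randomized algorithms, and even if ascent queries return $y$-derivatives of every order.

*Table 1. Cost of finding $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\gamma I$, in units of $S$. Constants, logarithms and additive terms are omitted. Rows marked † require $\epsilon\lesssim\mu^2/L_2$, where $\mu$ is the strong concavity constant.*

| Reference | $\gamma/\sqrt{L_2\epsilon}$ | Full queries | Ascent queries |
|---|---|---|---|
| Chen et al. (2021) | $\kappa^{3/2}$ | $\kappa^{3/2}$ | $\kappa^{5/2}$ |
| Luo et al. (2022) | $\kappa^{3/2}$ | $\kappa^{3/2}$ | $\kappa^{2}$ |
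| Zhou et al. (2026) | $\kappa^{3/4}$ | $\kappa^{3/4}$ | not separated |
| Corollary 1(i), deterministic | $\kappa$ | $\kappa^{1/2}$ | $\kappa$ |
| Theorem 1 | $\kappa^{3/4}$ | $\kappa^{1/2}$ | $\kappa^{7/8}$ |
| Theorem 1 † | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{7/4}$ |
| Corollary 1(ii) † | $\kappa^{3/4}$ | $\kappa^{1/2}$ | $\kappa^{3/4}$, with $\nabla_{22}f$ |
| Theorem 2 †, lower bound | any | $\kappa^{1/2}$ | any fixed budget |

### 1.2 Other Related Works

**Algorithms for minimax optimization:** First-order methods attain the rate $\epsilon^{-7/4}$ (Wang et al., 2023; Yang et al., 2023). Yang et al. (2026) reuse Hessians in the method of Luo et al. The bound of Ma et al. (2026) also has a factor $\sqrt\kappa$, but it concerns stationarity of a penalty function, and passing to $\Phi$ loses further powers of $\kappa$ (see Zhou et al., 2026). The proximal reformulation we use appears in Lin et al. (2020) and Grimmer et al. (2023). Its improved Hessian smoothness is due to Zhou et al. (2026) and Zhang et al. (2026).

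**Separate oracle counts:** Keeping a cheap term exact in the subproblem is the principle of sliding (Lan, 2016; Kamzolov et al., 2020). Luo et al. (2026) count the two players' gradients separately in convex-concave problems. In (P) no splitting of $f$ is given, and our main observation is that freezing $x$ produces a useful one.

**Cubic regularization and stale Hessians:** The outer loop follows Nesterov and Polyak (2006). Our solver alternates negative curvature steps and proximal steps, as in Carmon et al. (2018), and uses shift-and-invert iteration, as in Agarwal et al. (2017). It exploits an old Hessian, following Doikov et al. (2023) and Adil et al. (2025). The resulting tradeoff between gradients and Hessians is optimal for minimization (Wu et al., 2026). Our lower bound builds on the randomly rotated chains of Carmon et al. (2020).

## 2 Problem Formulation and Preliminaries

Norms are Euclidean or spectral. We write $y^*(x):=\arg\max_yf(x,y)$.

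**Assumption 1.** The function $f$ is twice continuously differentiable, and:

1. $f$ is $L_1$-smooth and each $f(x,\cdot)$ is $\mu$-strongly concave, with $\kappa:=L_1/\mu$;
2. the blocks $\nabla_{11}f,\nabla_{12}f,\nabla_{21}f,\nabla_{22}f$ are $L_2$-Lipschitz;
3. $\Phi(x_0)-\inf\Phi\le\Delta$.

**Definition 1.** A point $x$ is *$(\epsilon,\gamma)$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\gamma I$.

The accuracy parameter of Chen et al. is the square root of ours. In our notation, their theorem has $\gamma=\sqrt{33L_2(1+\kappa)^3\epsilon}$ and requires $\epsilon\le33L_1^2/(L_2(1+\kappa))$. We treat every $\epsilon\le L_1\mu/L_2$, which covers their range after dividing $\epsilon$ by 33.

As in their theorem, the problem constants are known and computation with stored matrices is not charged. Our algorithm never uses function values.

**Fact 1** (Chen et al., 2021, Proposition 1). *Under Assumption 1,*

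$$\nabla\Phi(x)=\nabla_1f(x,y^*(x)),\qquad \nabla^2\Phi(x)=\big[\nabla_{11}f-\nabla_{12}f(\nabla_{22}f)^{-1}\nabla_{21}f\big](x,y^*(x)).$$

*These maps are Lipschitz with constants $L_1(1+\kappa)$ and $L_2(1+\kappa)^3$, respectively.*

## 3 A Sliding Approach for Finding Local Minimax Points

In Section 3.1 we isolate the part of $f$ that causes the factor $\kappa^{3/4}$ and build a model that keeps this part exact. Section 3.2 states the algorithm.

### 3.1 A Model That Is Exact in the Maximization Variable

Put $k:=\sqrt\kappa$ and rescale the two variables differently:

$$F(u,v):=\frac{L_2^2}{\kappa\mu^3}\,f\Big(\frac{\mu u}{L_2},\frac{k\mu v}{L_2}\Big),\qquad P(u):=\max_vF(u,v).$$

Write $z=(u,v)$, and let $(u_0,v_0)$ correspond to $(x_0,y_0)$. The tolerances and the gap for $P$ are

$$\bar\epsilon=\frac{L_2\epsilon}{L_1\mu},\qquad\bar\gamma=\frac\gamma{L_1},\qquad\bar\Delta=\frac{L_2^2\Delta}{\kappa\mu^3},\qquad\text{so that}\quad\bar\Delta\,\bar\epsilon^{-3/2}=\sqrt\kappa\,S.\tag{3.1}$$

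The Hessian blocks of $F$ are $\nabla_{11}f/L_1$, $\nabla_{12}f/(k\mu)$ and $\nabla_{22}f/\mu$. A displacement $(du,dv)$ has length $(\mu/L_2)\sqrt{\|du\|^2+\kappa\|dv\|^2}$ in the original variables. Assumption 1 therefore gives:

- **(F1)** $\|\nabla_{11}F\|\le1$, $\|\nabla_{12}F\|\le k$ and $-\kappa I\preceq\nabla_{22}F\preceq-I$.
- **(F2)** $\nabla_{11}F$ and $\nabla_{12}F$ are $1$-Lipschitz in $z$. The block $\nabla_{22}F$ is $1$-Lipschitz in $u$ and $k$-Lipschitz in $v$.

The only large constant in (F2) describes the variation of $\nabla_{22}F$ with $v$, which ascent queries can observe. Given a full query at an *anchor* $a=(\bar u,\bar v)$, we therefore define

$$F^a(u,v):=F(\bar u,v)+(u-\bar u)^\top\Big[\nabla_1F(a)+\tfrac12\nabla_{11}F(a)(u-\bar u)+\nabla_{12}F(a)(v-\bar v)\Big].\tag{3.2}$$

This model satisfies (F1) and has a $k$-Lipschitz Hessian. Its gradient at any point costs one ascent query at $\bar u$.

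For $G\in\{F,F^a\}$, define the Moreau envelope

$$E_G(w):=\min_u\max_v\big\{G(u,v)+\|u-w\|^2\big\},$$

and let $z_G(w)=(u_G(w),v_G(w))$ be the unique saddle point. We abbreviate $E:=E_F$ and $E^a:=E_{F^a}$. Note that $\inf P\le E\le P$.

**Proposition 1** (Accuracy of the model). *Let Assumption 1 hold.*

1. *For all $a$ and $z$, $\|\nabla^2F(z)-\nabla^2F^a(z)\|\le2\|z-a\|$ and $\|\nabla F(z)-\nabla F^a(z)\|\le\|z-a\|^2$.*
2. *If $\|a-z_F(\bar w)\|\le r$ and $\|w-\bar w\|\le2r$, then*

$$\|z_F(w)-a\|\le5r,\qquad\|z_{F^a}(w)-z_F(w)\|\le25r^2,$$

$$\|\nabla E(w)-\nabla E^a(w)\|\le50r^2,\qquad\|\nabla^2E(w)-\nabla^2E^a(w)\|\le40r+100kr^2.$$

The corresponding bound on the gradient error of the Taylor model of $E$ is of order $kr^2$. Our model can thus be trusted on a ball that is larger by the factor $\sqrt k=\kappa^{1/4}$.

### 3.2 The Sliding-Cubic Algorithm

A parameter $\tau\ge1$ trades full queries for ascent queries, and the main case is $\tau=1$. Set

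$$c_0=10^{-4},\qquad r=c_0\sqrt{\bar\epsilon/\tau},\qquad(\theta,\ell)=\begin{cases}\big(\bar\gamma/4,\ c_0\bar\gamma/(2k)\big),&\bar\gamma<1,\\ \big(3,\ c_0\bar\epsilon\big),&\bar\gamma\ge1.\end{cases}\tag{3.3}$$

Iteration $t$ works with the cubic subproblem

$$\phi_t(w):=E^{a_t}(w)+200\tau\|w-w_t\|^3\quad\text{on}\quad\mathcal B_t:=\{w:\|w-w_t\|\le2r\}.$$

The solver of Section 5 uses only ascent queries. It returns $w_{t+1}\in\mathcal B_t$ with one of two labels:

- **Move:** $\|w_{t+1}-w_t\|\ge r$ and $\phi_t(w_{t+1})\le\phi_t(w_t)$.
- **Stop:** $\|\nabla\phi_t(w_{t+1})\|\le\bar\epsilon/4$ and $\nabla^2\phi_t(w_{t+1})\succeq-\theta I$.

We also use a routine $\mathrm{Locate}(w,a,d,\eta)$, defined in Appendix A. Given $a$ within distance $d$ of $z_F(w)$, it returns a point within distance $\eta$ of $z_F(w)$.

> **Algorithm 1: Sliding-Cubic**
>
> 1. Use accelerated gradient ascent from $v_0$ to find $v$ within distance $r$ of the maximizer of $F(u_0,\cdot)$.
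> 2. Set $w_0=u_0$ and $a_0=\mathrm{Locate}\big(w_0,(u_0,v),\sqrt{2\bar\Delta}+r,r\big)$.
> 3. For $t=0,1,\dots$, make one full query at $a_t$ and run Algorithm 2 on $\phi_t$.
>    - On *Move*, compute $a_{t+1}$ within distance $r/2$ of $z_{F^{a_t}}(w_{t+1})$ by Lemma 3.
>    - On *Stop*, output $\mathrm{Locate}\big(w_{t+1},a_t,5r,\bar\epsilon/(16\kappa^2)\big)$ in the original variables and terminate.

## 4 Convergence and Iteration Complexity of Sliding-Cubic

Put $\gamma_0:=\kappa^{3/4}\sqrt{L_2\epsilon}$. We call $(\epsilon,\gamma,\tau)$ *admissible* if $1\le\tau\le\min\{\sqrt\kappa,\ L_1\mu/(L_2\epsilon)\}$ and one of the following holds:

- (a) $\gamma=\gamma_0$;
- (b) $\epsilon\le\mu^2/L_2$ and $\sqrt{\tau\kappa L_2\epsilon}\le\gamma\le\gamma_0$.

In case (a) we have $\bar\gamma^2=k\bar\epsilon$, and in case (b) we have $k\bar\epsilon\le\sqrt{\bar\epsilon}$. Both cases give

$$\tau\le k,\qquad\tau\bar\epsilon\le1,\qquad\sqrt{\tau\bar\epsilon}\le\bar\gamma\le\sqrt{k\bar\epsilon},\qquad k\bar\epsilon\le\bar\gamma\ \text{ whenever }\bar\gamma<1.\tag{4.1}$$

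The true envelope $E$ serves as the potential function.

**Proposition 2** (Potential function). *Let Assumption 1 hold, let the parameters be admissible, and suppose that the labels returned so far are correct. Then $\|a_t-z_F(w_t)\|\le r$, and for every $w\in\mathcal B_t$,*

$$E(w)-E(w_t)\le\phi_t(w)-\phi_t(w_t)-200\tau\|w-w_t\|^3+100r^3.\tag{4.2}$$

*In particular, each Move decreases $E$ by at least $100\tau r^3$. After a Stop, the $x$-component of the output is $(\epsilon,\gamma)$-stationary.*

In our bounds, $\mathcal O$ hides universal constants. The notation $\widetilde{\mathcal O}$ also hides polylogarithmic factors in $\kappa$, $m$, $1/\delta$, $1/\bar\epsilon$, $\bar\Delta$ and $L_2\|y_0-y^*(x_0)\|/\mu$. "Inverse polynomial" refers to the same quantities.

**Theorem 1** (Convergence and complexity of Sliding-Cubic). *Let Assumption 1 hold, let $(\epsilon,\gamma,\tau)$ be admissible, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs an $(\epsilon,\gamma)$-stationary point after*

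$$\mathcal O\big(\sqrt{\tau\kappa}\,S+\ln\ln(16\kappa)\big)\quad\text{full queries}$$

*and*

$$\widetilde{\mathcal O}\Big((\gamma_0/\gamma)^{7/2}\big(\tau^{-1/4}\kappa^{7/8}S+\sqrt\kappa\big)\Big)\quad\text{ascent queries}.$$

*If $\epsilon\le\mu^2/L_2$, the term $\ln\ln(16\kappa)$ can be replaced by $1$.*

**Remark 1:** The choice $\tau=1$, $\gamma=\gamma_0$ is admissible for every $\epsilon\le L_1\mu/L_2$ and gives the bounds in the abstract. At the other end, $\tau=\sqrt\kappa$ makes both leading terms $\kappa^{3/4}S$, which is the rate of Zhou et al. (2026).

**Corollary 1.** *Let Assumption 1 hold and $\tau=1$. The following variants satisfy the full-query bound of Theorem 1.*

*(i) For $\epsilon\le L_1\mu/L_2$, a deterministic variant finds an $(\epsilon,2\kappa\sqrt{L_2\epsilon})$-stationary point with $\widetilde{\mathcal O}(\kappa S+\sqrt\kappa)$ ascent queries. This bound does not depend on the dimension.*

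*(ii) Suppose that $\epsilon\le\mu^2/L_2$ and that ascent queries also return $\nabla_{22}f$. Then a variant finds an $(\epsilon,\gamma_0)$-stationary point with probability at least $1-\delta$, using $\widetilde{\mathcal O}(\kappa^{3/4}S+\sqrt\kappa)$ ascent queries.*

**Remark 2:** Part (i) improves both leading counts and the curvature guarantee of Chen et al. without randomization. In part (ii), the number of full queries matches Theorem 2. At the same time, the total number of queries matches the lower bound of Zhang et al. (2026, Theorem 4.1), up to logarithms and the initialization cost $\sqrt\kappa$.

## 5 How to Solve the Cubic Subproblem with Ascent Queries?

The function $\phi_t$ has no closed form, but its gradient can be computed from ascent queries. The full query at $a_t$ also supplies a matrix within $\mathcal O(kr)$ of $\nabla^2\phi_t$ throughout $\mathcal B_t$. We use this matrix as a preconditioner, so the cost of a step depends on its error rather than on the size of $\nabla^2\phi_t$.

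> **Algorithm 2: Ascent-Cubic Solver**
>
> Set $w=w_t$. While $\|w-w_t\|<r$, perform the following *step*.
>
> 1. If $\bar\gamma<1$, apply the curvature test of Lemma 5 to $\nabla^2\phi_t(w)$. If it returns a unit vector $b$, choose its sign so that $b^\top\nabla\phi_t(w)\le\theta\ell/120$, set $w\leftarrow w+\ell b$, and end the step.
> 2. If no vector was returned, apply Lemma 2 to $\phi_t+\theta\|\cdot-w\|^2$ on the ball of radius $\ell$ around $w$, with $\sigma=\theta$ and $\eta=\theta\ell/12$. Call the result $w'$. If $\|w'-w\|<\ell/2$, return $(w',\textit{Stop})$. Otherwise set $w\leftarrow w'$.
>
> When the loop ends, return $(w,\textit{Move})$.

**Proposition 3** (Cost of the solver). *Let Assumption 1 and (4.1) hold. Suppose that $\|a_t-z_F(w_t)\|\le r$ and that the curvature tests are correct. Then the iterates of Algorithm 2 stay in $\mathcal B_t$, and its label is correct. Every step that does not return Stop decreases $\phi_t$ by at least $\theta\ell^2/30$. Each step uses*

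$$\widetilde{\mathcal O}\Big(\sqrt{(1+\beta/\theta)(1+kr)}\Big)\ \text{ascent queries},\qquad\beta:=\min\{5,\,2424kr\}.\tag{5.1}$$

## 6 A Matching Lower Bound

For the lower bound we strengthen both oracles. A full query returns the value and all derivatives of $f$. An ascent query may be made at any $(x,y)$, and it returns the value and all derivatives of $f(x,\cdot)$ at $y$.

**Theorem 2** (Lower bound on full queries). *There is a universal constant $c>0$ with the following property. Let $\kappa\ge12$, $0<\epsilon\le c\mu^2/L_2$ and $N\ge1$. There is a dimension $m=n\le N\cdot\mathrm{poly}(\kappa,S)$ in which the following holds for every randomized algorithm that makes at most $N$ queries, fewer than $\lfloor c\sqrt\kappa S\rfloor$ of them full. On some $f$ satisfying Assumption 1, with $y_0=y^*(x_0)$ and $\Phi$ coercive, its output $\hat x$ satisfies*

$$\Pr\big(\|\nabla\Phi(\hat x)\|>\epsilon\big)\ge9/10.$$

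The dimension is linear in $N$, so the theorem covers every method whose query count is sublinear in the dimension, including Algorithm 1.

The high-accuracy instance of Zhang et al. (2026) hides a chain in a function of $y$ alone, which ascent queries can explore. In our instance, progress along a direction $e_{j-1}$ in $y$ creates a gradient along $e_j$ in $x$ only. Ascent queries reveal only single linear measurements of $e_j$, so each link needs a full query. A quadratic coupling amplifies motion in $x$ by a factor of order $\sqrt\kappa$. Each link therefore consumes only $\mathcal O(\epsilon^{3/2}/\sqrt{\kappa L_2})$ of the gap.

## 7 Conclusion

At high accuracy, finding an approximate local minimax point takes $\Theta(\sqrt{\kappa L_2}\,\Delta\,\epsilon^{-3/2})$ cubic iterations when ascent queries are counted separately. Our results concern oracle counts, and we make no claim about arithmetic cost. We have not shown that $7/8$ is the best exponent for first-order ascent queries. The optimal number of full queries for $\epsilon\gg\mu^2/L_2$ also remains open.

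## A Supporting Lemmas

For a $C^2$ function $G$ satisfying (F1), define

$$V_{G,w}(z):=\big(\nabla_1G(z)+2(u-w),\ -\nabla_2G(z)\big),$$

$$\Sigma_G:=\nabla_{11}G-\nabla_{12}G(\nabla_{22}G)^{-1}\nabla_{21}G\succeq-I,\qquad Q_G:=2I-4(\Sigma_G+2I)^{-1}.$$

The first lemma restates, in our scaling, envelope properties used by Zhou et al. (2026) and Zhang et al. (2026).

**Lemma 1.** *Let $G$ and $G'$ satisfy (F1).*

1. *$V_{G,w}$ is $1$-strongly monotone and $\|z-z_G(w)\|\le\|V_{G,w}(z)\|$. The map $z_G$ is $2$-Lipschitz.*
2. *$\nabla E_G(w)=2(w-u_G(w))$ and $\nabla^2E_G(w)=Q_G(z_G(w))$.*
3. *$\|Q_G\|\le2$ and $\|Q_G(z)-Q_{G'}(z')\|\le4\|\nabla^2G(z)-\nabla^2G'(z')\|$.*
4. *$\nabla P(u_F(w))=\nabla E(w)$. If $\nabla^2E(w)\succeq-\sigma I$ with $\sigma\ge0$, then $\nabla^2P(u_F(w))\succeq-\sigma I$. Moreover, $\nabla^2P\succeq-I$ everywhere.*

*Proof.* The Jacobian of $V_{G,w}$ has symmetric part $\mathrm{diag}(\nabla_{11}G+2I,-\nabla_{22}G)\succeq I$. Hence $V_{G,w}$ is $1$-strongly monotone, and its unique zero is $z_G(w)$. The distance bound follows. Applying it to $\|V_{G,w'}(z_G(w))\|=2\|w-w'\|$ completes item 1.

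The matrix $K_G:=\nabla^2G+\mathrm{diag}(2I,0)$ equals this Jacobian up to the sign of its second block row, so $\|K_G^{-1}\|\le1$. Its inverse has upper left block $[K_G^{-1}]_{11}=(\Sigma_G+2I)^{-1}$. By the implicit function theorem, $z_G$ is $C^1$ and $Du_G=2[K_G^{-1}]_{11}$. Differentiating $E_G(w)=G(z_G(w))+\|u_G(w)-w\|^2$ twice gives item 2.

Item 3 follows from $\Sigma_G\succeq-I$ and the identity $K^{-1}-K'^{-1}=K^{-1}(K'-K)K'^{-1}$.

Finally, $v_F(w)$ maximizes $F(u_F(w),\cdot)$. Fact 1 gives the gradient identity, the bound $\nabla^2P\succeq-I$, and $\nabla^2P(u_F(w))=\Sigma_F(z_F(w))$. A negative eigenvalue $\lambda\ge-1$ of this matrix corresponds to the eigenvalue $2\lambda/(\lambda+2)\le\lambda$ of $\nabla^2E(w)$. This proves item 4. ∎

The next lemma uses a result of d'Aspremont (2008, Theorem 2.2). Let $J$ be convex and $1$-smooth in a Euclidean norm $\|\cdot\|_W$ on a compact convex set $\mathcal B$. Suppose that every gradient error $e$ satisfies $|e^\top(v-v')|\le\zeta$ for all $v,v'\in\mathcal B$. Then Nesterov's method, started at $v_{\rm in}\in\mathcal B$ and given $j$ approximate gradients at points of $\mathcal B$, returns $v_{\rm out}\in\mathcal B$ with

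$$J(v_{\rm out})-J(v^*)\le2\|v_{\rm in}-v^*\|_W^2/j^2+3\zeta,\qquad v^*\in\arg\min_{\mathcal B}J.\tag{A.1}$$

**Lemma 2.** *Suppose that $\nabla^2J\succeq\sigma I\succ0$ and $\|\nabla^2J-M\|\le\beta$ on a ball $\mathcal B$ of radius $R$, where $M$ is a known symmetric matrix. Then one can find $v\in\mathcal B$ with $J(v)-J(v^*)\le\sigma\eta^2/2$, and hence $\|v-v^*\|\le\eta$, using*

$$\mathcal O\Big(\sqrt{1+\beta/\sigma}\ \ln\Big(2+\frac{(\|M\|+\beta)R}{\sigma\eta}\Big)\Big)$$

*gradient evaluations in $\mathcal B$, each with error at most $\sigma\eta^2/(48R)$.*

*Proof.* Put $W=M+\beta I$ and $\chi=1+2\beta/\sigma$. Then $\nabla^2J\preceq W\preceq\chi\nabla^2J$ on $\mathcal B$. Thus $J$ is $1$-smooth in the norm $\|v\|_W=\sqrt{v^\top Wv}$, and $\|v-v^*\|_W^2\le2\chi(J(v)-J(v^*))$.

Apply (A.1) repeatedly with $j=\lceil\sqrt{8\chi}\rceil$ and $\zeta=\sigma\eta^2/24$. The first round leaves a gap of at most $\|W\|R^2+3\zeta$. Each later round halves the gap and adds at most $3\zeta$. After $i$ further rounds, the gap is at most $2^{-i}\|W\|R^2+\sigma\eta^2/4$. ∎

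**Lemma 3.** *Suppose that a full query has been made at $a=(\bar u,\bar v)$. Let $\lambda\ge0$, and suppose that the zero $z_\lambda$ of $V_{F^a,w}(z)+\lambda(z-a)$ lies within a known distance $R$ of $a$. Then $z_\lambda$ can be computed to inverse polynomial accuracy with $\widetilde{\mathcal O}\big(\sqrt{1+kR/(1+\lambda)}\big)$ ascent queries.*

*Proof.* Write $A=\nabla_{11}F(a)+(2+\lambda)I\succeq I$ and $B=\nabla_{12}F(a)$. The first block of the equation is linear. It determines $u$ as a known affine function $u(v)$ with Jacobian $-A^{-1}B$, whose norm is at most $k$. The second block becomes

$$\nabla J(v):=-\nabla_2F(\bar u,v)-B^\top(u(v)-\bar u)+\lambda(v-\bar v)=0,$$

where

$$\nabla^2J(v)=-\nabla_{22}F(\bar u,v)+B^\top A^{-1}B+\lambda I\succeq(1+\lambda)I.$$

One ascent query gives $\nabla J(v)$. The matrix $M=\nabla^2J(\bar v)$ is known, and $\|\nabla^2J(v)-M\|\le kR$ whenever $\|v-\bar v\|\le R$. Now apply Lemma 2. ∎

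We next define $\mathrm{Locate}(w,a,d,\eta)$, a proximal Newton-type iteration in the spirit of Monteiro and Svaiter (2012). While $d>\eta$, it does the following:

1. Make a full query at $a$. Set $\lambda=3d$ and $d_+=d\sqrt{2d/(2d+1)}$.
2. Compute $z_\lambda$ to accuracy $d_+-d\sqrt{3d/(3d+2)}$.
3. Replace $a$ by the computed point and $d$ by $d_+$.

It then returns $a$. The accuracy in step 2 is at least $d^2/(2(2d+1)(3d+2))$, so it is inverse polynomial.

**Lemma 4.** *Each round of Locate preserves $\|a-z_F(w)\|\le d$ and uses $\widetilde{\mathcal O}(\sqrt k)$ ascent queries. Moreover,*

$$d_+\le d-\tfrac18\ \text{ if }d\ge\tfrac12,\qquad d_+\le d/\sqrt2\ \text{ if }d\le\tfrac12,\qquad 2d_+\le(2d)^{3/2}.\tag{A.2}$$

*Proof.* Let $z^*=z_F(w)$. The operator defining $z_\lambda$ is $(1+\lambda)$-strongly monotone. By Proposition 1(1), its norm at $z^*$ is at most $d^2+\lambda d=4d^2$. Hence $\|z_\lambda-z^*\|\le4d/3\le\lambda/2$ and $\|z_\lambda-a\|\le3d$. Lemma 3 with $R=3d$ gives the query bound.

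By strong monotonicity of $V_{F,w}$ and Proposition 1(1),

$$\begin{aligned}\|z_\lambda-z^*\|^2&\le\langle V_{F,w}(z_\lambda),z_\lambda-z^*\rangle\\&\le\lambda\langle a-z_\lambda,z_\lambda-z^*\rangle+\tfrac\lambda2\|z_\lambda-a\|^2\\&=\tfrac\lambda2\big(\|a-z^*\|^2-\|z_\lambda-z^*\|^2\big).\end{aligned}$$

Thus $\|z_\lambda-z^*\|\le d\sqrt{3d/(3d+2)}$, and the computed point is within $d_+$ of $z^*$. The first inequality of (A.2) follows from $d_+\le d-d/(4d+2)$. The other two are immediate from the definition of $d_+$. ∎

**Lemma 5** (Curvature test). *Let $H$ be a symmetric $m\times m$ matrix with $\|H\|\le3$ and $\|H-M\|\le\beta$, where $M$ is known and symmetric. Let $\theta,p\in(0,1)$ be at least inverse polynomial. There is a test that uses $\widetilde{\mathcal O}(\sqrt{1+\beta/\theta})$ products of $H$ with vectors in the unit ball, each to inverse polynomial accuracy. With probability at least $1-p$, it either returns a unit vector $b$ with $b^\top Hb\le-\theta/6$ or correctly reports that $H\succeq-\theta I/2$.*

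*Proof.* Let $\sigma$ run downward through the values $2^i\theta$, from the least one that is at least $3$ down to $\theta$. We maintain $H\succeq-\sigma I$. Let $p'$ be $p$ divided by the number of rounds.

The matrix $U=\sigma(H+2\sigma I)^{-1}$ satisfies $0\prec U\preceq I$. For $\|b\|\le1$, the vector $Ub$ minimizes $\frac12v^\top(H+2\sigma I)v-\sigma b^\top v$ over the unit ball. Lemma 2 computes it with $\widetilde{\mathcal O}(\sqrt{1+\beta/\sigma})$ products.

Draw $b_0$ uniformly from the unit sphere and approximate $b_j=U^jb_0$. Since $\|U\|\le1$, the errors of the $j$ applications at most add. Estimate the Rayleigh quotient of the result to within $\sigma/60$. If the estimate is at most $-\sigma/5$, return the normalized vector, whose true quotient is then at most $-\theta/6$. Otherwise, or if the result is zero, go to the next round.

Suppose that $\lambda_{\min}(H)\le-\sigma/2$. With probability at least $1-p'$, the component of $b_0$ along a fixed bottom eigenvector has magnitude at least $p'/\sqrt m$. The corresponding eigenvalue of $U$ is at least $2/3$. An eigenvalue $\lambda>-\sigma/4$ of $H$ corresponds to an eigenvalue $\upsilon\le4/7$ of $U$, and $(\lambda+\sigma/4)\upsilon\le\sigma$. Therefore

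$$b_j^\top\big(H+\tfrac\sigma4I\big)b_j\le\sigma\big(\tfrac47\big)^{2j-1}-\frac\sigma4\big(\tfrac23\big)^{2j}\frac{p'^2}m\le0$$

for a fixed $j=\mathcal O(\ln(2m/p'))$. Also, $\|b_j\|\ge(2/3)^jp'/\sqrt m$ is inverse polynomial. Inverse polynomial accuracy thus keeps the quotient of the computed vector within $\sigma/60$ of that of $b_j$. The estimate is then at most $-\sigma/4+\sigma/30<-\sigma/5$, so a vector is returned.

Hence a round wrongly concludes that $H\succeq-\sigma I/2$ with probability at most $p'$. A union bound over the rounds completes the proof. ∎

## B Proof of Proposition 1

By (3.2), the blocks of $\nabla^2F(z)-\nabla^2F^a(z)$ are

$$\nabla_{11}F(z)-\nabla_{11}F(a),\qquad\nabla_{12}F(z)-\nabla_{12}F(a),\qquad\nabla_{22}F(u,v)-\nabla_{22}F(\bar u,v).$$

By (F2), each has norm at most $\|z-a\|$. For the last block, this uses that both terms have the same $v$. The whole matrix therefore has norm at most $2\|z-a\|$. Since $\nabla F^a(a)=\nabla F(a)$, integration from $a$ to $z$ completes item 1.

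For item 2, put $z=z_F(w)$ and $z'=z_{F^a}(w)$. Since $z_F$ is $2$-Lipschitz, $\|z-a\|\le5r$. By Lemma 1(1) and item 1,

$$\|z-z'\|\le\|V_{F^a,w}(z)\|=\|\nabla F^a(z)-\nabla F(z)\|\le25r^2.$$

Lemma 1(2) now gives the gradient bound. Since $\nabla^2F^a$ is $k$-Lipschitz, Lemma 1(3) gives

$$\|\nabla^2E(w)-\nabla^2E^a(w)\|\le4\|\nabla^2F(z)-\nabla^2F^a(z')\|\le4(10r+25kr^2).\qquad∎$$

## C Proof of Proposition 2

*The anchors.* Let $v^\circ$ maximize $F(u_0,\cdot)$, let $(u^*,v^*)=z_F(u_0)$, and put $\mathcal L(u,v)=F(u,v)+\|u-u_0\|^2$. Strong concavity in $v$, followed by strong convexity in $u$, gives

$$P(u_0)\ge\mathcal L(u_0,v^*)+\tfrac12\|v^\circ-v^*\|^2\ge E(u_0)+\tfrac12\|u_0-u^*\|^2+\tfrac12\|v^\circ-v^*\|^2.$$

Since $E\ge\inf P$, the point $(u_0,v^\circ)$ is within $\sqrt{2\bar\Delta}$ of $z_F(w_0)$. The first call to Locate is therefore valid, and $\|a_0-z_F(w_0)\|\le r$. Inductively, Proposition 1 gives $\|a_{t+1}-z_F(w_{t+1})\|\le r/2+25r^2\le r$.

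*The potential.* On $\mathcal B_t$ we have $\|\nabla E-\nabla E^{a_t}\|\le50r^2$. Integrating along the segment from $w_t$ to $w$, of length at most $2r$, proves (4.2).

*The output.* Let $w=w_{t+1}$ carry the label Stop. On $\mathcal B_t$, the cubic term has gradient norm at most $2400\tau r^2$ and Hessian norm at most $2400\tau r$. Proposition 1 yields

$$\|\nabla E(w)\|\le\bar\epsilon/4+2450\tau r^2\le\bar\epsilon/2,\qquad\nabla^2E(w)\succeq-(\theta+2440\tau r+100kr^2)I.$$

By Lemma 1(4), $P$ satisfies the same bounds at $u_F(w)$.

The last call to Locate is valid because $\|a_t-z_F(w)\|\le5r$. Its output satisfies $\|\hat u-u_F(w)\|\le\bar\epsilon/(16\kappa^2)$. By Fact 1, $\nabla P$ is $(1+\kappa)$-Lipschitz, and $\nabla^2P$ is Lipschitz with constant $(1+\kappa)^3/\kappa\le8\kappa^2$. Hence $\|\nabla P(\hat u)\|\le\bar\epsilon$ and

$$\nabla^2P(\hat u)\succeq-\big(\theta+2440\tau r+100kr^2+\bar\epsilon/2\big)I.\tag{C.1}$$

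If $\bar\gamma<1$, then (4.1) gives $\tau r\le c_0\bar\gamma$, $kr^2\le c_0^2\bar\gamma$ and $\bar\epsilon\le\bar\gamma$. The bracket in (C.1) is then at most $(0.25+0.244+10^{-6}+0.5)\bar\gamma<\bar\gamma$. If $\bar\gamma\ge1$, the curvature condition follows from $\nabla^2P\succeq-I$. ∎

## D Proof of Proposition 3

*Regularity of the subproblem.* By Proposition 1, $\|z_{F^{a_t}}(w)-a_t\|\le6r$ on $\mathcal B_t$. By Lemma 1, $\nabla^2E^{a_t}$ is $8k$-Lipschitz and has norm at most $2$. On $\mathcal B_t$ it lies within $24kr$ of the known matrix $M_t:=Q_F(a_t)=Q_{F^{a_t}}(a_t)$.

The Hessian of $\|\cdot\|^3$ is $6$-Lipschitz, and $2400\tau r\le\min\{1,2400kr\}$. Therefore, on $\mathcal B_t$,

$$\|\nabla^2\phi_t\|\le3,\qquad\|\nabla^2\phi_t-M_t\|\le\beta,\qquad\nabla^2\phi_t\text{ is }\varrho\text{-Lipschitz with }\varrho:=1208k.\tag{D.1}$$

From (3.3) and (4.1), $\ell\le r$ and $3\theta\ell\le\bar\epsilon/4$. If $\bar\gamma<1$, we also have $\varrho\ell\le\theta/4$. A step starts within $r$ of $w_t$ and moves at most $\ell$, so it stays in $\mathcal B_t$.

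*Negative curvature steps.* The sign of $b$ can be chosen from a gradient estimate with error at most $\theta\ell/120$. Taylor's theorem then gives

$$\phi_t(w+\ell b)-\phi_t(w)\le\frac{\theta\ell^2}{120}-\frac{\theta\ell^2}{12}+\frac{\varrho\ell^3}6\le-\frac{\theta\ell^2}{30}.$$

*Proximal steps.* Here $\nabla^2\phi_t\succeq-\theta I$ within distance $\ell$ of $w$. For $\bar\gamma<1$ this follows from the test and $\varrho\ell\le\theta/4$, and for $\bar\gamma\ge1$ it follows from (D.1). Thus Lemma 2 applies with $M=M_t+2\theta I$. Note that $\eta\le\ell/4$.

If $\|w'-w\|\ge\ell/2$, then

$$\phi_t(w')\le\phi_t(w)-\theta\ell^2/4+\theta\eta^2/2\le\phi_t(w)-\theta\ell^2/30.$$

Otherwise the exact minimizer lies in the interior of the ball, so $\|\nabla\phi_t\|\le2\theta\ell$ there. Hence $\|\nabla\phi_t(w')\|\le2\theta\ell+3\eta\le\bar\epsilon/4$, and the label Stop is correct. The label Move is correct because all earlier steps decreased $\phi_t$.

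*Cost.* By Lemma 1(2) and Lemma 3 with $\lambda=0$ and $R=6r$, an inverse polynomially accurate gradient of $\phi_t$ costs $\widetilde{\mathcal O}(\sqrt{1+kr})$ ascent queries. For $\|b\|\le1$, a finite difference with step $h\le r$ and gradient error $\zeta$ approximates $\nabla^2\phi_t(w)b$ within $\varrho h/2+2\zeta/h$. An accurate product therefore costs two accurate gradients. By Lemmas 2 and 5, a step needs $\widetilde{\mathcal O}(\sqrt{1+\beta/\theta})$ gradients, which proves (5.1). ∎

## E Proof of Theorem 1

Put $X:=1+\bar\Delta\bar\epsilon^{-3/2}=1+\sqrt\kappa S$ and $\xi:=\gamma_0/\gamma\ge1$, so that $\bar\gamma=\sqrt{k\bar\epsilon}/\xi$.

*Termination.* Suppose that all tests so far were correct and that $j$ solver steps have been completed without a Stop. Sum (4.2) over the completed iterations and the current one. In each completed iteration, the cubic term absorbs $100r^3$. Proposition 3 therefore gives

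$$j\,\theta\ell^2/30\le\bar\Delta+100r^3\le X\bar\epsilon^{3/2}.$$

The total number of solver steps is thus at most

$$\bar n:=1+\big\lceil30X\bar\epsilon^{3/2}/(\theta\ell^2)\big\rceil.\tag{E.1}$$

Run each test with $p=\delta/\bar n$. With probability at least $1-\delta$, none of the first $\bar n$ tests errs. On this event the algorithm terminates, and Proposition 2 shows that its output is $(\epsilon,\gamma)$-stationary.

*Full queries.* By Proposition 2 and (3.1), the main loop has at most $1+\bar\Delta/(100\tau r^3)=\mathcal O(1+\sqrt{\tau\kappa}S)$ iterations.

By (A.2), the first call to Locate has $\mathcal O\big(1+\sqrt{\bar\Delta}+\ln(1+\sqrt{\bar\Delta}/r)\big)$ rounds. This is $\mathcal O(1+\sqrt{\tau\kappa}S)$, because $\tau\bar\epsilon\le1$ implies $\bar\Delta\le\tau\bar\Delta/\bar\epsilon\le\sqrt{\tau\kappa}S$.

After $j$ rounds of the last call, $2d\le(10^{-3}\sqrt{\bar\epsilon})^{(3/2)^j}$. Reaching $d\le\bar\epsilon/(16\kappa^2)$ therefore takes $\mathcal O(\ln\ln(16\kappa))$ rounds. If $\epsilon\le\mu^2/L_2$, then $\bar\epsilon\le1/\kappa$ and five rounds suffice.

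*Ascent queries.* We multiply (E.1) by (5.1) in two cases.

(Case 1: $\bar\gamma<1$.) Here $\theta\ell^2=\Theta(\bar\gamma^3/k^2)$, so $\bar n=\mathcal O(\xi^3\sqrt kX)$. Since $\beta(1+kr)=\mathcal O(kr)$, a step costs

$$\widetilde{\mathcal O}\big(\sqrt{1+kr/\bar\gamma}\big)=\widetilde{\mathcal O}\big(\xi^{1/2}(k/\tau)^{1/4}\big).$$

(Case 2: $\bar\gamma\ge1$.) Here $k\bar\epsilon\ge1$ and $\bar n=\mathcal O(X\bar\epsilon^{-1/2})$. Since $k\sqrt{\bar\epsilon/\tau}\ge1$, a step costs $\widetilde{\mathcal O}(k^{1/2}(\bar\epsilon/\tau)^{1/4})$. In the product we use $\bar\epsilon^{-1/4}\le k^{1/4}$.

In both cases the solver uses

$$\widetilde{\mathcal O}\big(\xi^{7/2}\tau^{-1/4}k^{3/4}X\big)=\widetilde{\mathcal O}\big(\xi^{7/2}\tau^{-1/4}(\kappa^{3/8}+\kappa^{7/8}S)\big)$$

ascent queries. Each anchor update follows at least one solver step, and its cost is within the bound (5.1). The two calls to Locate cost $\widetilde{\mathcal O}(\sqrt k(1+\sqrt{\bar\Delta}))\le\widetilde{\mathcal O}(\sqrt kX)$, which is dominated because $\tau\le k$. The initial accelerated ascent costs $\widetilde{\mathcal O}(\sqrt\kappa)$. ∎

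## F Proof of Corollary 1

(i) In (3.3), take instead $\theta=\min\{3,k\sqrt{\bar\epsilon}\}$ and $\ell=c_0\bar\epsilon/\theta$. The inequalities $\ell\le r$ and $3\theta\ell\le\bar\epsilon/4$ still hold, as does (D.1). If $\theta=3$, omit the curvature test. If $\theta<3$, then $\beta\le\theta/4$, and we replace the test by an eigenvalue computation on $M_t$:

- If $\lambda_{\min}(M_t)\le-\theta/2$, use a bottom eigenvector as $b$. Then $b^\top\nabla^2\phi_t\,b\le-\theta/4$ throughout $\mathcal B_t$, so the step decreases $\phi_t$ by at least $\theta\ell^2(1/8-1/120)$.
- Otherwise $\nabla^2\phi_t\succeq-\theta I$ on $\mathcal B_t$, and the proximal step is valid.

The conclusions of Proposition 3, the bound (E.1), the full-query count and the gradient guarantee follow as before. If $\theta<3$, (C.1) gives $\nabla^2P(\hat u)\succeq-2k\sqrt{\bar\epsilon}\,I$. If $\theta=3$, the same bound follows from $\nabla^2P\succeq-I$. In the original variables, this tolerance is $2\kappa\sqrt{L_2\epsilon}$.

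There are $\mathcal O(X\theta/\sqrt{\bar\epsilon})$ steps, each costing $\widetilde{\mathcal O}(\sqrt{1+kr})$. Since $\theta\sqrt{1+kr}=\mathcal O(k\sqrt{\bar\epsilon})$, the total is $\widetilde{\mathcal O}(kX)=\widetilde{\mathcal O}(\kappa S+\sqrt\kappa)$. This also covers Locate and the initialization. Lemma 5 is not used, so the dimension does not enter.

(ii) Now $kr\le c_0$ and $k\ell\le\theta$. At the start of each solver step, compute $z'$ within distance $\ell$ of $z_{F^{a_t}}(w)$. One query of $\nabla_{22}F$ gives $\nabla^2F^{a_t}(z')$, and hence $Q_{F^{a_t}}(z')$. Add the Hessian of the cubic term at $w$ and use the sum in place of $M_t$.

By Lemma 1(3) and (D.1), this matrix is within $(4k+\varrho)\ell=\mathcal O(\theta)$ of $\nabla^2\phi_t$ on the ball of radius $\ell$ around $w$. Each step therefore costs $\widetilde{\mathcal O}(1)$ queries. There are $\bar n=\mathcal O(\sqrt kX)$ steps. Including Locate and the initialization, the total is $\widetilde{\mathcal O}(\sqrt kX+\sqrt\kappa)=\widetilde{\mathcal O}(\kappa^{3/4}S+\sqrt\kappa)$. ∎

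## G Proof of Theorem 2

We construct an unscaled instance, show that its stationary points reveal the last hidden direction, and then bound what an algorithm can learn about that direction.

**The instance.** Put $\omega=\sqrt{\kappa/3}\ge2$. Fix smooth, odd, nondecreasing functions $\psi$ and $s$ such that:

- $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $s(t)=t$ on $[0,1]$, $|s|\le2$, and $s$ is constant for large $t$.

Fix a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\pi(y)=\chi(\|y\|^2/R^2)\,y$. Then $\pi$ is the identity on the ball of radius $R$, $\|\pi\|\le2R$, and $\|D^i\pi\|=\mathcal O(R^{1-i})$ for $i=1,2,3$.

Split $\mathbb R^m=\mathbb R^n$ into $T$ blocks of dimension $d_0$, and let $e_j$ be a unit vector in block $j$. Set $q_0=1$ and

$$p_j=\langle e_j,x\rangle,\qquad q_j=\langle e_j,\pi(y)\rangle,\qquad\alpha_j=p_j-\frac{q_j-s(q_j)}\omega.$$

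Define

$$h(x,y)=-\sum_{j=1}^T\Big[\frac6\omega\psi(q_j)+\psi(q_{j-1})^2\sin\alpha_j\Big],\qquad f_0(x,y)=h(x,y)+\frac{\|x\|^2}{10}-\nu\|y-\omega x\|^2.$$

As a function of $(p,q)$, each summand involves at most three variables and has universally bounded derivatives of orders one to three. Each variable occurs in at most two summands. The gradient of the sum thus has bounded entries, and its second and third derivatives have bounded operator norms. By the chain rule, there is a universal $C_0\ge1$ such that, for all $R\ge\sqrt T$,

$$|\partial h/\partial q_j|\le C_0,\qquad\|\nabla h\|\le C_0\sqrt T,\qquad\|\nabla^2h\|\le C_0,\qquad\|\nabla^3h\|\le C_0.\tag{G.1}$$

Take $R=20C_0\omega^2\sqrt T$ and any $\nu\ge C_0$. Then $f_0$ is $\nu$-strongly concave in $y$ and has a $C_0$-Lipschitz Hessian. Moreover,

$$\|\nabla^2f_0\|\le C_0+\tfrac15+2\nu(1+\omega^2)\le3\nu\omega^2=\kappa\nu.$$

**The gap.** Let $\Phi_0=\max_yf_0(\cdot,y)$. Since $h(0,\cdot)$ vanishes near $0$, we have $y^*(0)=0$ and $\Phi_0(0)=0$. In general, $\Phi_0(x)\ge h(x,\omega x)+\|x\|^2/10$ and $|h|\le4T$, so $\Phi_0$ is coercive.

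If $\omega\|x\|\le R$, then $\alpha_j=s(q_j)/\omega$ at the point $(x,\omega x)$, so $\Phi_0(x)\ge-8T/\omega$. Otherwise $\Phi_0(x)\ge-4T+R^2/(10\omega^2)\ge0$. Hence

$$\Phi_0(0)-\inf\Phi_0\le8T/\omega.\tag{G.2}$$

**Stationary points.** We claim that

$$|\langle e_T,x\rangle|\le\|x\|/R\quad\Longrightarrow\quad\|\nabla\Phi_0(x)\|>\tfrac12.\tag{G.3}$$

At $y=y^*(x)$, the optimality condition and Fact 1 give

$$y-\omega x=\frac{\nabla_2h}{2\nu},\qquad\nabla\Phi_0(x)=\nabla_1h+\omega\nabla_2h+\frac x5.$$

If $\omega\|x\|\ge R/2$, then $\|\nabla\Phi_0(x)\|\ge R/(10\omega)-(1+\omega)C_0\sqrt T\ge1$.

Otherwise $\|y\|<R/2+\sqrt T/2<R$, so $\pi$ is the identity near $y$. By (G.1), $|q_i-\omega p_i|\le\frac12$ for all $i$, and consequently $\omega|\alpha_i|\le\frac52$. The hypothesis of (G.3) gives $\omega|p_T|<\frac12$, so $|q_T|<1$.

Let $j\ge1$ be the first index with $|q_j|<1$. Then $\psi(q_{j-1})^2=1$, $s'(q_j)=1$, $\alpha_j=p_j$ and $|p_j|\le3/(2\omega)\le\frac34$. With the convention $\alpha_{T+1}=0$,

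$$\langle e_j,\nabla\Phi_0(x)\rangle=-\cos p_j-\psi'(q_j)\big[6+2\omega\psi(q_j)\sin\alpha_{j+1}\big]+\frac{p_j}5\le-\cos\tfrac34+\tfrac3{20}<-\tfrac12.$$

Here we used that $\psi'\ge0$ and that the bracket is at least $1$. This proves (G.3).

**What the queries reveal.** Draw the $e_j$ independently and uniformly from the unit spheres of their blocks. Consider an algorithm that makes at most $N$ queries, at most $T-1$ of them full.

Define a *simulated run*, with the same query limits, as follows. A query preceded by exactly $i$ full queries is answered with $h$ replaced by

$$h^{(i)}=-\sum_{j\le i}\Big[\frac6\omega\psi(q_j)+\psi(q_{j-1})^2\sin\alpha_j\Big]-\psi(q_i)^2\sin p_{i+1}.$$

The answer to such a full query depends only on $e_1,\dots,e_{i+1}$. The answer to such an ascent query depends only on $e_1,\dots,e_i$ and the scalar $\langle e_{i+1},x\rangle$. If $|q_j|<\frac12$ for all $j>i$ at the query point, then $h=h^{(i)}$ near that point, so the simulated answer is the true one.

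Fix $j$, and condition on the algorithm's random seed and on all $e_i$ with $i\ne j$. In the simulated run, list the block-$j$ components of $x$ and $\pi(y)$ for every query preceded by fewer than $j$ full queries. For $j=T$, append the block-$T$ component of the output. Let $\Pi_j$ be the projection onto the span of this list.

The list has at most $2N+1$ vectors. Each is determined by the inner products of $e_j$ with the earlier ones. Orthonormalize the list in order. Given the inner products of $e_j$ with the first $l$ basis vectors, the remaining part of $e_j$ is uniform on a sphere of radius at most $1$ in their orthogonal complement. The next squared inner product therefore has conditional mean at most $1/(d_0-l)$. Summing gives

$$\mathbb E\|\Pi_je_j\|^2\le\frac{2N+1}{d_0-2N}.$$

Take $d_0=2N+\lceil160R^2T(2N+1)\rceil$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $\|\Pi_je_j\|<1/(4R)$ for every $j$.

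On this event, every query preceded by $i$ full queries satisfies $|q_j|\le2R\|\Pi_je_j\|<\frac12$ for all $j>i$. By induction, the real and simulated runs coincide. The output satisfies $|\langle e_T,\hat x\rangle|\le\|\hat x\|/(4R)$, so (G.3) gives $\|\nabla\Phi_0(\hat x)\|>\frac12$. By averaging, there is a fixed choice of $e_1,\dots,e_T$ for which this happens with probability at least $9/10$ over the seed.

**Scaling.** Set

$$\lambda=\sqrt{2L_2\epsilon/C_0},\qquad\sigma=2\epsilon/\lambda,\qquad\nu=\mu/\lambda,\qquad f(x,y)=\lambda\sigma^2f_0(x/\sigma,y/\sigma),$$

and start at $(x_0,y_0)=(0,0)$. The requirement $\nu\ge C_0$ holds when $\epsilon\le\mu^2/(2C_0L_2)$. The function $f$ is $\mu$-strongly concave in $y$ and $L_1$-smooth. Its Hessian is Lipschitz with constant $\lambda C_0/\sigma=L_2$. Since $\lambda\sigma=2\epsilon$, the bound $\|\nabla\Phi_0\|>\frac12$ becomes $\|\nabla\Phi\|>\epsilon$.

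By (G.2), the initial gap is at most $32\epsilon^2T/(\lambda\omega)$. This is at most $\Delta$ for

$$T=\Big\lfloor\frac{\lambda\omega\Delta}{32\epsilon^2}\Big\rfloor=\Big\lfloor\frac1{32}\sqrt{\frac2{3C_0}}\,\sqrt\kappa\,S\Big\rfloor.$$

Take $c=\min\big\{1/(2C_0),\ \frac1{32}\sqrt{2/(3C_0)}\big\}$. If $T=0$, the theorem is vacuous. Otherwise, an algorithm with fewer than $\lfloor c\sqrt\kappa S\rfloor$ full queries makes at most $T-1$ of them, and the argument above applies in dimension $Td_0=\mathcal O(N\kappa^2T^3)$. ∎
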